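# The limits of causal screening in sparse dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal screening algorithm uses tests of local independence to rule out edges among $n$ observed processes, and it is sound if it only removes edges that the independence model excludes. We ask how many edges can be removed with a given number of tests, assuming faithfulness and access to an oracle. Suppose that the learning target has indegree at most $d\ge 2$ and that $12d\le k\le n/200$. We show that the best worst-case guarantee of a sound algorithm with $\binom nk$ tests is $\Theta(n+nk/d^2)$ removed edges, and that a nonadaptive algorithm attains this order. Every sound algorithm with polynomially many tests leaves $n^2-O(n)$ excess edges in some system whose causal graph has $O(n)$ nodes and maximum degree five. In the same system, a complete algorithm leaves no excess edges.

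## 1 INTRODUCTION

The causal structure of a partially observed dynamical system can be studied by testing local independence (Meek, 2014; Mogensen et al., 2018). The tests identify an equivalence class of graphs with a greatest element (Mogensen and Hansen, 2020), but this element is expensive to find. Mogensen (2020) therefore proposed *causal screening*, in which one aims only at the directed edges of the greatest element and accepts a supergraph of them. The CS algorithm of that paper uses at most $2n(n-1)$ tests, and in simulations on sparse graphs it leaves few excess edges. It is natural to ask what a better screening algorithm, or a larger budget of tests, could guarantee.

The lower bounds that we know of concern exact learning. For directed acyclic graphs (DAGs), see Mokhtarian et al. (2020), Zhang et al. (2024), and Franquesa Monés et al. (2026). The closest work is by Mogensen (2023a), who proves that Markov equivalence of marginalized local independence graphs is coNP-complete, even under sparsity, and argues that exact learning needs exponentially many tests. Such results leave open that a cheap algorithm may get almost every edge right. On the positive side, ancestral graphs of bounded degree can be learned with polynomially many tests (Claassen et al., 2013), and Shiragur et al. (2024) recover a coarsening of any DAG at polynomial cost. For dynamical systems, Mogensen (2023a) characterizes the graph that small conditioning sets identify, and Mogensen and Kook (2026) fit graphs to a given collection of tests.

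In this paper, we determine the trade-off between tests and removed edges up to absolute constants, in the oracle case and under faithfulness. If the target has indegree at most $d\ge2$ and $12d\le k\le n/200$, then the best guarantee available from $\binom nk$ tests is $\Theta(n+nk/d^2)$ removed edges (Theorem 4).

The proof has two parts. First, we show that a known nonadaptive procedure always removes this many edges. Second, we construct sparse systems whose true parent graph equals the target, but which agree with an almost complete graph on all conditioning sets outside a small, hidden family. In these systems, sound algorithms fail on nearly every absent edge at once. Already for $d=2$, a polynomial budget guarantees the removal of only $O(n)$ of the $n(n-1)$ candidate edges, and guaranteeing any fixed positive fraction takes $2^{\Omega(n)}$ tests.

The proofs are collected in the supplementary material.

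## 2 GRAPH THEORY AND INDEPENDENCE MODELS

A *directed mixed graph* (DMG) has directed edges, $\alpha\to\beta$, and bidirected edges, $\alpha\leftrightarrow\beta$. The former has a *tail* at $\alpha$ and a *head* at $\beta$. The latter has two heads, and its endpoints are *siblings*. A *directed graph* (DG) has no bidirected edges.

As in Mogensen (2020), every node carries the loop $\alpha\to\alpha$. Thus $\beta$ belongs to its own parent set, $\mathrm{pa}(\beta)$, and to its own ancestor set, $\mathrm{an}(\beta)$. Loops are never included in degrees or edge counts. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$.

Walks may repeat nodes and edges. A nonendpoint occurrence of a node is a *collider* if both adjacent edges have a head at it, and a *noncollider* otherwise.

**Definition 1** (Open and connecting walks). A walk with at least one edge is *open* given $C$ if all its colliders and none of its noncolliders are in $C$. An open walk from $\alpha$ to $\beta$ is *connecting* if $\alpha\notin C$ and its last edge has a head at $\beta$. If such a walk exists, we write $\alpha\rightsquigarrow_C\beta$ and say that $\alpha$ *reaches* $\beta$ given $C$.

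A set $B$ is $\mu$-separated from $A$ given $C$ if and only if no node of $A$ reaches a node of $B$ given $C$ (Mogensen and Hansen, 2020, Proposition 3.3). Because of the loops, every $\alpha\notin C$ reaches itself. Two DMGs are *Markov equivalent* if they have the same relation $\rightsquigarrow_C$ for every $C$.

### 2.1 THE LEARNING TARGET

A *system* consists of a DG $\mathcal D_0$, called the *causal graph*, and a set $O$ of $n$ observed nodes. Its *latent projection* is the DMG $\mathcal G$ on $O$ which has an edge whenever $\mathcal D_0$ has a nontrivial walk with the same endpoints and end marks, no colliders, and no observed nonendpoint nodes. We use two results of Mogensen and Hansen (2020):

- The graphs $\mathcal D_0$ and $\mathcal G$ have the same $\mu$-separations among subsets of $O$.
- The Markov equivalence class of $\mathcal G$ has a member, $\bar{\mathcal G}$, which is a supergraph of every other member.

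Adding edges never destroys a connecting walk. Hence an edge $e$ is in $\bar{\mathcal G}$ if and only if $\mathcal G+e$ is Markov equivalent to $\mathcal G$.

**Definition 2** (Parent graph and target; Mogensen, 2020). The *parent graph* of a system is the directed part of $\mathcal G$. The *target*, $\bar{\mathcal D}$, is the directed part of $\bar{\mathcal G}$.

### 2.2 SCREENING WITH A BUDGET

Throughout, we assume the global Markov property, faithfulness, and access to an oracle. A *test* specifies $A,B,C\subseteq O$ and reveals whether $B$ is $\mu$-separated from $A$ given $C$. Every DG has a faithful time series model (Mogensen and Hansen, 2020, supplementary Section C), so all systems below are realized by stochastic processes.

An algorithm may choose its tests adaptively, and it outputs a DG on $O$. It is deterministic unless we say otherwise. It is *sound* if its output contains $\bar{\mathcal D}$ for every system, and *complete* if its output always equals $\bar{\mathcal D}$. An edge is *removed* if it is absent from the output. An *excess edge* is one that is in the output but not in the parent graph.

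**Definition 3** (Screening guarantee). Let $R_d(n,q)$ be the largest $r$ for which some sound algorithm, using at most $q$ tests, removes at least $r$ edges in every system with $n$ observed nodes whose target has indegree at most $d$.

Sparsity must be imposed on the target. If a single hidden process drives all observed processes, the parent graph may consist of loops only while the target is complete, and then no budget helps. Our main result is the following.

**Theorem 4.** If $d\ge2$ and $12d\le k\le n/200$ are integers, then
$$
\frac1{80}\Big(n+\frac{nk}{d^2}\Big)\;\le\;R_d\Big(n,\binom nk\Big)\;\le\;64\Big(n+\frac{nk}{d^2}\Big).
$$

Section 3 leads to the first inequality and Section 4 to the second.

## 3 LEARNING FROM SMALL CONDITIONING SETS

### 3.1 REFUTED EDGES

**Definition 5** (Refutation). A set $C\subseteq O$ *refutes* $\alpha\to\beta$ if $\alpha\notin C$ and one of the following holds.

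- **(R1)** For some $\gamma\notin C$, we have $\gamma\rightsquigarrow_C\alpha$ and $\gamma\not\rightsquigarrow_C\beta$.
- **(R2)** $\beta\notin C$, and for some $\delta$ we have $\alpha\rightsquigarrow_C\delta$ and $\beta\not\rightsquigarrow_C\delta$.
- **(R3)** $\beta\in C$, and for some $\gamma\notin C$ and some $\delta$ we have $\gamma\rightsquigarrow_C\beta$, $\alpha\rightsquigarrow_C\delta$, and $\gamma\not\rightsquigarrow_C\delta$.

These are the ways in which the *potential parent* conditions of Mogensen and Hansen (2020) can fail for a fixed conditioning set; see also Mogensen (2023a,b). The next proposition is their characterization of the target, and we include a proof in our notation.

**Proposition 6.** An edge $\alpha\to\beta$ is in $\bar{\mathcal D}$ if and only if no set refutes it.

> **Algorithm 1** (Screening of order $k$).
> 1. For every $C\subseteq O$ with $|C|\le k$, every $\alpha\notin C$, and every $\beta$, test whether $\alpha\rightsquigarrow_C\beta$.
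> 2. Return the DG of all edges that none of these sets refutes.

The procedure is not new. Conditions of this kind define the greatest element of a $k$-weak equivalence class in Mogensen (2023a). What we add is a bound on the number of edges that it removes.

### 3.2 A GUARANTEE FOR SPARSE TARGETS

The first observation is that one refuted edge brings many others with it.

**Proposition 7.** If $C$ refutes $\alpha\to\beta$, then for every $\nu\notin C$ it refutes $\alpha\to\nu$ or $\nu\to\beta$.

If few edges are removed, they must therefore all meet a small set $Y$. The second observation tells us where to find a refutation that avoids $Y$.

**Proposition 8.** Let $Y\subseteq O$, and compute ancestors in $\bar{\mathcal G}$. Suppose that some edge with both endpoints outside $Y$ is refuted. Then there is a set $W$ of at most three nodes such that a subset of $\mathrm{an}(Y\cup W)$ refutes some edge with both endpoints outside $Y$.

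The two edges in Proposition 8 need not be the same. This freedom is what allows the conditioning set to be kept small.

**Theorem 9.** Algorithm 1 is sound. If the target has indegree at most $d$ and $3d+3\le k\le n$, then the algorithm removes at least
$$
\frac{n-k}{4}\left(1+\left\lfloor\frac{k-3d-3}{d^2+d+1}\right\rfloor\right)
$$
edges.

The algorithm need not know $d$, and there is no restriction on cycles or on bidirected edges.

## 4 SYSTEMS THAT RESIST SCREENING

### 4.1 THE CONSTRUCTION

Fix integers $2\le d\le k\le n/24$, and put
$$
m=\Big\lceil\frac{k}{d-1}\Big\rceil\ge2,\qquad h=\Big\lceil\frac{m-1}{d-1}\Big\rceil,\qquad \ell=m(d-1),\qquad N=\binom{\lceil n/4\rceil}{k}.
$$

**Definition 10** (The graph $\mathcal H$). The DMG $\mathcal H$ has $n$ nodes, all directed loops, and the following further edges.

1. *Cells.* A cell is a set of nodes with all directed edges among them, and different cells are disjoint. Each cell has *type* 1 or 2, which its nodes inherit. Each cell node has a *sign*, $+$ or $-$, and both signs occur in every cell. Any two cell nodes, possibly equal, are siblings unless they have the same type and opposite signs.
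2. *Blocks.* There are four disjoint blocks, two of each type. A block consists of $m$ *anchor cells* of size $d$, one cell of size two called its *gate*, and $h$ *tree nodes*. Its cells have the type of the block. One node in each anchor cell is called an *anchor*.
3. *Trees.* In each block, the anchors are the leaves and the tree nodes are the inner nodes of a tree. Its edges point towards the root $\rho$, and every tree node has indegree between $2$ and $d$. We add $\rho\leftrightarrow\rho$ and $\rho\leftrightarrow t$, where $t$ is the positive node of the gate.
4. *Other nodes.* The remaining nodes form $p$ *free cells* of size two of each type, and at most three isolated nodes.

The tree exists because $h\le m-1\le h(d-1)$. A block has $\ell+m+h+2\le3\ell+1$ nodes, and $k\le\ell\le2k-2$. The four blocks thus use at most $n-20$ nodes, and $p\ge5$.

```
y1' ⇄ y1 ──→ s ──→ ρ ↔ t ⇄ t'
             ↑     ↑
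      y2' ⇄ y2     y3 ⇄ y3'
```

*Figure 1: A block with $d=2$ and $m=3$. The anchors are y1, y2, y3, and the gate is {t, t'}. Loops and bidirected edges between cell nodes are not shown.*

**Proposition 11.** The graph $\mathcal H$ is the latent projection of a causal graph with at most $3n+4$ nodes, each incident with at most $2d+1$ edges. The target of this system equals its parent graph, and has indegree and outdegree at most $d$.

Let $K$ be the union of the anchor cells and the free cells. Then
$$
|O\setminus K|\le4h+11\le\frac{4k}{(d-1)^2}+15. \tag{1}
$$
Let $\mathcal H_*$ be obtained from $\mathcal H$ by adding all bidirected edges between cell nodes and all directed edges within $K$. Although $\mathcal H_*$ is dense, few conditioning sets distinguish it from $\mathcal H$.

**Definition 12** (Critical set). A set $C$ is *critical* for $\mathcal H$ if $C\cap K$ is a union of cells of a single type and contains all anchor cells of some block.

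**Proposition 13.** If $C$ is not critical, then $\rightsquigarrow_C$ is the same in $\mathcal H$ and $\mathcal H_*$.

Informally, the missing bidirected edges within a type become invisible as soon as $C$ splits a cell of that type or meets a cell of the other type. Otherwise they can only be noticed by a walk that enters a gate from a root. The tree gives that walk an alternative route unless all anchor cells of the block are in $C$.

### 4.2 A LOWER BOUND ON THE NUMBER OF TESTS

Let $K'$ consist of the nodes of $K$ that are not anchors. For a permutation $\pi$ of $K'$, let $\mathcal H^\pi$ be $\mathcal H$ with these nodes relabelled by $\pi$. The graph $\mathcal H_*$ is invariant under such relabelling, so its test results do not reveal which nodes share a cell.

**Proposition 14.** If $\pi$ is uniformly random, a fixed set $C$ is critical for $\mathcal H^\pi$ with probability at most $1/N$.

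We can now use the familiar argument of hiding an informative conditioning set, which Zhang et al. (2024) use to conceal a single missing edge of a DAG.

**Theorem 15.** Let $2\le d\le k\le n/24$. Every sound algorithm using fewer than $N$ tests removes at most
$$
\frac{8nk}{(d-1)^2}+30n \tag{2}
$$
edges on some $\mathcal H^\pi$. More generally, suppose that a randomized algorithm uses at most $q$ tests and, for every system, outputs a supergraph of the target with probability at least $1-\varepsilon$. Then on some $\mathcal H^\pi$ the bound (2) holds with probability at least $1-\varepsilon-q/N$.

The proof counts only distinct conditioning sets, so the theorem holds even if one query reveals the whole relation $\rightsquigarrow_C$. It applies in particular to algorithms that are sound under the weaker assumption of ancestral faithfulness (Mogensen, 2020).

**Corollary 16.** Let $2\le k\le n/24$. Every sound algorithm using fewer than $(n/(4k))^k$ tests has at least $n^2-(8k+33)n$ excess edges in some system. The causal graph of this system has at most $3n+4$ nodes and maximum degree five, and its parent graph equals its target.

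A constant $k$ covers any given polynomial budget when $n$ is large. With $k=\lfloor\eta n\rfloor$ and $0<\eta\le1/24$, fewer than $6^k$ tests leave $(1-8\eta)n^2-O(n)$ excess edges.

The graph $\mathcal H_*$ is dense, so one might hope to do better by assuming sparsity in advance. This changes little.

**Proposition 17.** Let $2\le d\le k\le n/24$. Suppose that an algorithm uses fewer than $N/n^2$ tests and is only required to be sound on the graphs $\mathcal H^\pi$. On one of them it removes at most $11nk/(d-1)^2+30n$ edges.

A *simple screening algorithm* (Mogensen, 2020) removes $\alpha\to\beta$ only after finding a set $C\not\ni\alpha$ with $\alpha\not\rightsquigarrow_C\beta$. This is (R1) with $\gamma=\alpha$. The CS algorithm and the algorithm of Meek (2014) are examples. For this class, the guarantee remains linear in $n$ at every budget.

**Proposition 18.** Let $n\ge48$, and construct $\mathcal H$ with $d=k=2$. Every simple screening algorithm removes at most $30n$ edges on $\mathcal H$, however many tests it uses.

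### 4.3 SMALL BUDGETS

Theorem 4 requires $k$ to be at least a multiple of $d$. Some such condition is necessary, since a smaller budget may not suffice to remove a single edge.

**Proposition 19.** If $d\ge1$, $n\ge d+4$, and $q<\frac1{d+1}\binom{\lceil n/2\rceil}{d}$, then $R_d(n,q)=0$.

## 5 DISCUSSION

Accepting a supergraph does not make worst-case learning cheap, even when both the causal graph and the target have bounded degree. In the range of Theorem 4, testing all small conditioning sets is optimal up to a constant factor in the number of removed edges, so adaptivity gains at most a constant factor. That procedure relies on full faithfulness, and for fixed $d$ and large $k$ no simple screening algorithm matches it.

These are worst-case statements about algorithms that only see test results. They do not conflict with the good performance on random graphs reported by Mogensen (2020), and they do not cover methods that exploit a parametric model. They do show that an explanation of such performance must use more than bounded degree.

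Our main construction uses feedback within cells, tree nodes with at least two parents, and hidden processes with many observed descendants. We have not determined the trade-off for $d=1$, or for targets whose only cycles are loops.

---

# Supplementary material

## 6 GRAPH THEORY

We use three elementary facts about walks.

- A connecting walk given $C$ has no tail at a node of $C$.
- It remains connecting if a subwalk is replaced by an open walk with the same endpoints and end marks.
- Every node of a walk is an ancestor of an endpoint or of a collider, as one sees by following directed edges along the walk.

**Lemma 20.** Let $A$ be ancestral, $\gamma,\delta\in A$, and $\gamma\notin C$. If $\gamma\not\rightsquigarrow_C\delta$, then $\gamma\not\rightsquigarrow_{C\cap A}\delta$.

*Proof.* A connecting walk from $\gamma$ to $\delta$ given $C\cap A$ has its endpoints and colliders in $A$, so it lies in $A$. It is then also connecting given $C$. ∎

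The next lemma uses the inducing path argument of Mogensen and Hansen (2020).

**Lemma 21.** Compute parents and ancestors in $\bar{\mathcal G}$. If $\gamma\in\mathrm{an}(\beta)\setminus\mathrm{pa}(\beta)$, then $\gamma\not\rightsquigarrow_{\mathrm{pa}(\beta)}\beta$.

*Proof.* Suppose that there is a connecting walk. All its nodes are in $\mathrm{an}(\beta)$. Let $v_0\leftrightarrow\dots\leftrightarrow v_j=\beta$, $j\ge0$, be its longest final segment of bidirected edges. If this segment is preceded by a directed edge into $v_0$, let $u$ be the node at the tail of that edge. Otherwise $v_0$ is the first node or a noncollider, and we let $u=v_0$. In both cases $u\notin\mathrm{pa}(\beta)$, and $\bar{\mathcal G}$ contains
$$
u\to v_0\leftrightarrow\dots\leftrightarrow v_j=\beta .
$$

Given any set $C$, we turn this into an open walk with a tail at $u$ and a head at $\beta$. Suppose that we have arrived at $v_i$, $i<j$, with a head. If $v_i\in C$, continue to $v_{i+1}$. If not, take a nontrivial directed walk from $v_i$ to $\beta$. If none of its nonendpoint nodes is in $C$, follow it and stop. Otherwise, follow it to its first node in $C$, return to $v_i$ the same way, and continue to $v_{i+1}$.

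The resulting open walk can replace each occurrence of $u\to\beta$ in a connecting walk. Adding this edge therefore preserves Markov equivalence, so it is in $\bar{\mathcal G}$. This contradicts $u\notin\mathrm{pa}(\beta)$. ∎

## 7 PROOFS

### 7.1 RESULTS OF SECTION 3

*Proof of Proposition 6.* Let $e$ be the edge $\alpha\to\beta$. Suppose that $e$ is in $\bar{\mathcal G}$ and $\alpha\notin C$. In $\bar{\mathcal G}$, we may append $e$ to a connecting walk ending at $\alpha$, which excludes (R1). If $\beta\notin C$, we may put $\beta\leftarrow\alpha$ in front of a connecting walk from $\alpha$, which excludes (R2). If $\beta\in C$, the edge $\beta\leftarrow\alpha$ joins a connecting walk to $\beta$ and one from $\alpha$ into a connecting walk, which excludes (R3).

Conversely, suppose that no set refutes $e$. We may assume $\alpha\ne\beta$. Consider a connecting walk from $\gamma$ to $\delta$ given $C$ in $\mathcal G+e$. We show that $\gamma\rightsquigarrow_C\delta$ in $\mathcal G$, by induction on the number of occurrences of $e$. If there are none, we are done. Otherwise $\alpha\notin C$, and we consider the last occurrence. Below, $\rightsquigarrow_C$ refers to $\mathcal G$.

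Suppose that it is traversed as $\alpha\to\beta$. The preceding part, followed by the loop at $\alpha$, is connecting, so $\gamma\rightsquigarrow_C\alpha$ by induction. As (R1) fails, $\gamma\rightsquigarrow_C\beta$. Continuing along the rest of the walk gives $\gamma\rightsquigarrow_C\delta$.

Suppose that it is traversed as $\beta\leftarrow\alpha$. The rest of the walk shows that $\alpha\rightsquigarrow_C\delta$. If $\beta\in C$, the preceding part is connecting, so $\gamma\rightsquigarrow_C\beta$ by induction, and the failure of (R3) gives $\gamma\rightsquigarrow_C\delta$. If $\beta\notin C$, the failure of (R2) gives a connecting walk from $\beta$ to $\delta$ in $\mathcal G$. The preceding part is trivial or ends with a tail at $\beta$. The two therefore compose to a connecting walk with fewer occurrences of $e$, and induction applies.

Thus $\mathcal G+e$ is Markov equivalent to $\mathcal G$. ∎

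*Proof of Proposition 7.* Suppose that (R1) holds with witness $\gamma$. If $\gamma\rightsquigarrow_C\nu$, then (R1) refutes $\nu\to\beta$, and otherwise it refutes $\alpha\to\nu$. Suppose that (R2) or (R3) holds with witness $\delta$. If $\nu\rightsquigarrow_C\delta$, the same rule refutes $\nu\to\beta$. Otherwise (R2) refutes $\alpha\to\nu$. ∎

*Proof of Proposition 8.* Let $C$ refute $\alpha\to\beta$, where $\alpha,\beta\notin Y$. All walks are in $\bar{\mathcal G}$. In each case we choose $W$ and put $A=\mathrm{an}(Y\cup W)$ and $C'=C\cap A$. The set $W$ will contain both nodes of the statement $\not\rightsquigarrow_C$ in the rule, so by Lemma 20 that statement also holds given $C'$.

*(R1).* Take $W=\{\gamma,\beta\}$. On a connecting walk from $\gamma$ to $\alpha$ given $C$, let $\alpha'$ be the first node outside $A$. If there is none, let $\alpha'$ be the final node $\alpha$. Since $A$ is ancestral, the walk arrives at $\alpha'$ with a head. The earlier nodes are in $A$, so $\gamma\rightsquigarrow_{C'}\alpha'$. Moreover, $\alpha'\notin Y\cup C'$. Hence $C'$ refutes $\alpha'\to\beta$ by (R1).

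*(R2).* Take $W=\{\beta,\delta\}$. On a connecting walk from $\alpha$ to $\delta$ given $C$, let $\alpha'$ be the last node outside $A$. If there is none, let $\alpha'$ be the initial node $\alpha$. Then $\alpha'\notin Y\cup C'$, and the rest of the walk shows that $\alpha'\rightsquigarrow_{C'}\delta$. Hence $C'$ refutes $\alpha'\to\beta$ by (R2).

*(R3).* On a connecting walk from $\gamma$ to $\beta$ given $C$, let $\beta'$ be the first node in $C\setminus Y$. It exists because $\beta\in C\setminus Y$. Take $W=\{\gamma,\beta',\delta\}$. The segment from $\gamma$ to $\beta'$ is connecting and has all its colliders in $Y$, so it lies in $A$. Thus $\gamma\rightsquigarrow_{C'}\beta'$ and $\beta'\in C'$. As in the previous case, some $\alpha'\notin Y\cup C'$ satisfies $\alpha'\rightsquigarrow_{C'}\delta$. Hence $C'$ refutes $\alpha'\to\beta'$ by (R3). ∎

*Proof of Theorem 9.* Soundness follows from Proposition 6. Let $Y$ be the set of nodes incident with at least $(n-k)/2$ removed edges. At least $|Y|(n-k)/4$ edges are removed, so it suffices to derive a contradiction from
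$$
(d^2+d+1)|Y|+3d+3\le k. \tag{3}
$$

If $\alpha\to\beta$ is removed, Proposition 7 shows that the number of removed edges out of $\alpha$ plus the number into $\beta$ is at least $n-k$. Hence *every removed edge has an endpoint in $Y$*.

Compute parents and ancestors in $\bar{\mathcal G}$. We claim that
$$
\mathrm{an}(\nu)\subseteq Y\cup\mathrm{pa}(\nu)\qquad\text{for all }\nu\notin Y. \tag{4}
$$
Indeed, let $\gamma\in\mathrm{an}(\nu)\setminus\mathrm{pa}(\nu)$. By Lemma 21 and (R1), the set $\mathrm{pa}(\nu)$ refutes $\gamma\to\nu$. This set has at most $d+1\le k$ elements. The edge is therefore removed, and so $\gamma\in Y$.

Let $|W|\le3$ and $S=(\mathrm{pa}(Y)\cup W)\setminus Y$, so that $|S|\le d|Y|+3$. Every node of $\mathrm{an}(Y\cup W)\setminus Y$ is an ancestor of a node of $S$. To see this, follow a directed path to $Y\cup W$, and stop just before its first node in $Y$ if it has one. By (4) and (3),
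$$
|\mathrm{an}(Y\cup W)|\le|Y|+(d+1)(d|Y|+3)\le k .
$$

By (3), at least $3d+3$ nodes are outside $Y$. The target has indegree at most $d$, so some edge between two of them is not in the target, and this edge is refuted. By Proposition 8, a set of size at most $k$ refutes an edge with both endpoints outside $Y$. The algorithm removes that edge, a contradiction. ∎

### 7.2 RESULTS OF SECTION 4

We repeatedly use that cell nodes of the same sign are always siblings.

*Proof of Proposition 11.* For each pair of signs $(\sigma_1,\sigma_2)$, consider the cell nodes that have type 1 and sign $\sigma_1$, or type 2 and sign $\sigma_2$. Each cell node lies in two of these four sets, and two cell nodes are siblings exactly when they share a set. For each set, introduce a hidden directed path with one node per member, and let that node point to the member. For each block, introduce a hidden parent of $\rho$ and $t$. Together with the directed edges of $\mathcal H$ and all loops, this gives a causal graph whose latent projection is $\mathcal H$. It has at most $3n+4$ nodes, and the degree bounds for it and for the parent graph follow from the construction.

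It remains to refute every edge $\alpha\to\beta$ that is not in $\mathcal H$. If $\alpha$ or $\beta$ is isolated, the empty set does so by (R1) with $\gamma=\alpha$. Assume that neither is isolated. Parents and ancestors are computed in $\mathcal H$.

*Case 1: $\beta$ is a tree node.* Let $C=\mathrm{pa}(\beta)$. A connecting walk to $\beta$ must first arrive at $\beta$ by a bidirected edge. So $\beta$ is a root and the edge is $t\leftrightarrow\beta$. The gate is disjoint from $C$ and therefore contains no collider of the walk. It also has no children outside itself. Tracing the walk backwards from $t$, we see that it starts in the gate.

Thus (R1) with $\gamma=\alpha$ applies unless $\beta$ is a root and $\alpha$ is in its gate. In that case, (R1) applies with $\gamma$ any node of a free cell that has the sign of $\alpha$.

*Case 2: $\beta$ is a cell node.* One of the two blocks with the type of $\beta$ does not contain $\alpha$. Let $\rho$ and $t$ be its root and its positive gate node. Let $C$ consist of the cell of $\beta$ and all nodes of this block except $\rho$. Then $\alpha\notin C$. Let $\delta$ be a negative node in the cell of $\beta$, with $\delta=\beta$ if $\beta$ is negative.

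We first show that $\rho\not\rightsquigarrow_C\delta$. The set $C\cup\{\rho\}$ is ancestral, so a connecting walk would lie in it. The root has no child other than itself. After its last visit to $\rho$, the walk must therefore use $\rho\leftrightarrow t$ and then only bidirected edges between cell nodes of $C$. These nodes all have the same type, so such edges preserve the sign. The walk cannot get from $t$ to $\delta$.

Next, there is a cell disjoint from $C$ from each of whose nodes a directed walk avoiding $C$ leads to $\alpha$. If $\alpha$ is a cell node, take its own cell. Otherwise $\alpha$ is a tree node of another block. It then has at least two anchor cells among its ancestors, and we take one that does not contain $\beta$. Let $w^+$ and $w^-$ be nodes of the chosen cell with the indicated signs. The walks
$$
\rho\leftrightarrow t\leftrightarrow w^+\to\dots\to\alpha
\qquad\text{and}\qquad
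\alpha\leftarrow\dots\leftarrow w^-\leftrightarrow\delta
$$
show that $\rho\rightsquigarrow_C\alpha$ and $\alpha\rightsquigarrow_C\delta$. If $\beta$ is negative, (R1) applies with $\gamma=\rho$. If $\beta$ is positive, then $\rho\leftrightarrow t\leftrightarrow\beta$ is connecting, and (R3) applies with $\gamma=\rho$. ∎

*Proof of Proposition 13.* Since $\mathcal H\subseteq\mathcal H_*$, it is enough to turn a connecting walk in $\mathcal H_*$ into one in $\mathcal H$ with the same endpoints.

Call an edge *inner* if it is a bidirected edge between cell nodes or a directed edge within $K$, loops included. All other edges of $\mathcal H_*$ are in $\mathcal H$. A noninner edge that meets $K$ goes from an anchor to a tree node, so it has a tail at its endpoint in $K$.

If the walk has no inner edge, we are done. Otherwise, consider the subwalk that begins with the first inner edge and ends with the last. Let it go from $u$ to $v$. If $u\notin K$, the first inner edge is bidirected. If $u\in K$, then $u$ is the first node of the walk, or the preceding edge has a tail at $u$. The corresponding statements hold at $v$. Consequently, the subwalk can be replaced by any open walk in $\mathcal H$ from $u$ to $v$ that has heads at both ends.

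Assume that no such walk exists. Then $u$ and $v$ are not siblings in $\mathcal H$, so they have the same type $\tau$ and opposite signs. We draw three conclusions.

1. *$C$ contains no cell node of the other type.* Such a node $c$ would give the open walk $u\leftrightarrow c\leftrightarrow v$.
2. *Every cell of type $\tau$ is contained in $C$ or disjoint from it.* Both signs occur in every cell, so a cell split by $C$ contains nodes $w\notin C$ and $c\in C$ of opposite signs. One of $u\leftrightarrow w\to c\leftrightarrow v$ and $u\leftrightarrow c\leftarrow w\leftrightarrow v$ would then be an open walk in $\mathcal H$.
3. *$u\in C$.* Otherwise the cell of $u$ is disjoint from $C$, and a node $w$ of this cell with the sign of $v$ gives the open walk $u\leftarrow w\leftrightarrow v$.

By 3, $u$ is a collider on the original walk, so it is preceded by a noninner edge with a head at $u$. Hence $u\notin K$, and $u$ belongs to a gate. By 2, this gate is contained in $C$, so the preceding edge is not directed. It must be $\rho\leftrightarrow t$, where $u=t$ and $\rho$ is the root of a block of type $\tau$. In particular, $u$ is positive and $v$ is negative.

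Since $C$ is not critical, 1 and 2 imply that some anchor cell of this block is disjoint from $C$. Let $y$ be its anchor, and let $w^+$ and $w^-$ be nodes of this cell with the indicated signs. If the directed path from $y$ to $\rho$ had a first node $c$ in $C$, then
$$
u\leftrightarrow w^+\to y\to\dots\to c\leftarrow\dots\leftarrow y\leftarrow w^-\leftrightarrow v
$$
would be open, contrary to our assumption. (We use the loop at $y$ if $w^+$ or $w^-$ equals $y$.) So the path avoids $C$, and
$$
\rho\leftarrow\dots\leftarrow y\leftarrow w^-\leftrightarrow v
$$
is an open walk in $\mathcal H$ with heads at both ends. Substitute it for the part of the original walk that starts with $\rho\leftrightarrow t$ and ends at $v$. The result is a connecting walk in $\mathcal H$. ∎

*Proof of Proposition 14.* The anchors are fixed by $\pi$, and $|K'|=4\ell+4p$. The probability is zero unless the anchors in $C$ have a single type and their number $a$ satisfies $m\le a\le2m$. Assume this, and put $b=a(d-1)$, so that $\ell\le b\le2\ell$.

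If $C$ is critical for $\mathcal H^\pi$, then $\pi^{-1}(C\cap K')$ consists of the $b$ other nodes in the cells of these anchors, together with $i$ free cells of the same type. Here $i$ is determined by $|C\cap K'|=b+2i$, and we may assume that it is an integer with $0\le i\le p$. There are $\binom pi$ such sets. On the other hand, $\pi^{-1}(C\cap K')$ is uniformly distributed over
$$
\binom{4\ell+4p}{b+2i}\ \ge\ \binom{4\ell+2p}{b}\binom{2p}{2i}\ \ge\ \binom{4\ell+2p}{k}\binom pi
$$
sets, where we used $k\le b\le(4\ell+2p)/2$. Finally, $n\le12\ell+7+4p\le4(4\ell+2p)$, so $\binom{4\ell+2p}{k}\ge N$. ∎

*Proof of Theorem 15.* The graph $\mathcal H_*$ is a latent projection, as one may introduce a hidden parent for each bidirected edge. When the algorithm is run on $\mathcal H_*$, its output therefore contains all directed edges within $K$ with probability at least $1-\varepsilon$.

Fix the internal randomness of the algorithm, and draw $\pi$ uniformly. The run on $\mathcal H_*$ uses at most $q$ conditioning sets, and these do not depend on $\pi$. By Proposition 14, with probability at least $1-q/N$ none of them is critical for $\mathcal H^\pi$. In that event, Proposition 13 and induction over the tests show that the run on $\mathcal H^\pi$ is identical to the run on $\mathcal H_*$.

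By averaging, there is a $\pi$ such that the output on $\mathcal H^\pi$ contains all directed edges within $K$ with probability at least $1-\varepsilon-q/N$. Such an output omits at most $2n|O\setminus K|$ edges, and (1) gives (2). For the first statement, take $\varepsilon=0$ and $q<N$. ∎

*Proof of Corollary 16.* Apply Theorem 15 and Proposition 11 with $d=2$, noting that $N\ge(n/(4k))^k$. The output has at least $n(n-1)-(8k+30)n$ edges, and the parent graph has at most $2n$. ∎

*Proof of Proposition 17.* Answer the tests according to $\mathcal H_*$, up to the allowed number. By Propositions 13 and 14, these answers are correct for more than a fraction $1-n^{-2}$ of the graphs $\mathcal H^\pi$. The algorithm has the same output on all of those graphs.

Let $\alpha,\beta\in K$ be distinct and not both anchors. Free cells exist, and every anchor cell meets $K'$, so $\alpha$ and $\beta$ share a cell in at least a fraction $n^{-2}$ of the graphs $\mathcal H^\pi$. One of these is consistent with the answers, and the output must therefore contain $\alpha\to\beta$.

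The number of removed edges thus exceeds (2) by at most $(4m)^2$. Since $m\le2k/(d-1)$ and $k\le n/24$, this is at most $3nk/(d-1)^2$. ∎

*Proof of Proposition 18.* Let $\alpha,\beta\in K$ and $\alpha\notin C$. Choose $w$ in the cell of $\alpha$ with the sign of $\beta$. If $w\in C$, then $\alpha\to w\leftrightarrow\beta$ is connecting. Otherwise $\alpha\leftarrow w\leftrightarrow\beta$ is connecting. So no edge within $K$ is removed. Here $h=1$, and $|O\setminus K|\le15$ by (1). ∎

*Proof of Proposition 19.* Fix $U\subseteq O$ with $|U|=d+\lfloor(n-d)/2\rfloor\ge\lceil n/2\rceil$. For each $d$-subset $M$ of $U$, define a DMG as follows. Partition $O\setminus M$ into groups of size two or three, each containing exactly one node of $U\setminus M$, called its *leader*. There are at least two groups. Include

- a directed edge from every node of $M$ to every node;
- bidirected edges between nodes of different groups, and between leaders and nodes of $M$;
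- all directed and bidirected loops.

This DMG is a latent projection, and its parent graph has indegree at most $d$.

We show that the target equals the parent graph. A connecting walk from $\gamma$ to $\beta$ given $M$ lies in the ancestral set $M\cup\{\gamma,\beta\}$, and apart from loops it uses only bidirected edges. The only siblings of $M$ outside $M$ are the leaders, and they are siblings of each other and of all of $M$. It follows that $\gamma\notin M$ reaches exactly its siblings given $M$, itself included. Let $\alpha\notin M$ and $\beta\ne\alpha$. Then $M$ refutes $\alpha\to\beta$ by (R1), with the following witness.

- If $\beta\in M$, let $\gamma$ be a nonleader in a group other than that of $\alpha$.
- If $\beta$ is in the group of $\alpha$, let $\gamma=\alpha$.
- Otherwise, let $\gamma$ be another member of the group of $\beta$.

Now let $C$ be arbitrary, $\gamma\notin C$, and $\beta\in O$. If there is a $w\in M\setminus C$, then $\gamma\leftarrow w\to\beta$ is connecting. If $C$ contains two leaders, every node is a sibling of at least one of them. There is then a connecting walk $\gamma\leftrightarrow c\leftrightarrow c'\leftrightarrow\beta$, with $c$ and $c'$ among these two leaders and possibly equal. Thus $\rightsquigarrow_C$ is the same as in the complete DMG unless $M\subseteq C$ and $|C\cap U|\le d+1$. For a fixed $C$, this exception occurs for at most $d+1$ choices of $M$.

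Run a sound algorithm with at most $q$ tests on the complete DMG, where it removes nothing. Since $q(d+1)<\binom{|U|}{d}$, some choice of $M$ gives the same answers to all its tests. The algorithm removes nothing on that graph either. ∎

### 7.3 THE MAIN THEOREM

*Proof of Theorem 4.* For the second inequality, apply Theorem 15 with $2k$ in place of $k$. Since $n/(64k)>e$,
$$
\binom{\lceil n/4\rceil}{2k}\ge\Big(\frac n{8k}\Big)^{2k}>\Big(\frac{en}k\Big)^k\ge\binom nk .
$$
Hence every sound algorithm with $\binom nk$ tests removes at most
$$
\frac{16nk}{(d-1)^2}+30n\le64\Big(n+\frac{nk}{d^2}\Big)
$$
edges on some $\mathcal H^\pi$. By Proposition 11, the target of this graph has indegree at most $d$.

For the first inequality, run Algorithm 1 with order $j=\lfloor k/2\rfloor$. It uses at most $n^2\sum_{i\le j}\binom ni\le2n^2\binom nj$ tests. This is within the budget, because $k\ge24$ and $n/(2k)\ge100$ give
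$$
\binom nk\Big/\binom nj=\prod_{i=j+1}^k\frac{n-i+1}{i}\ge\Big(\frac n{2k}\Big)^{k/2}\ge\frac{n^2}{4k^2}\,100^{k/2-2}\ge2n^2 .
$$

We have $j\ge6d$, and so $j-3d-3\ge j/4\ge0.12k$. Also $d^2+d+1\le1.75d^2$. Therefore
$$
z:=\frac{j-3d-3}{d^2+d+1}\ge\frac{k}{15d^2}.
$$
By Theorem 9, the number of removed edges is at least
$$
\frac{n-j}{4}\,(1+\lfloor z\rfloor)\ \ge\ \frac n5\max\Big\{1,\frac k{15d^2}\Big\}\ \ge\ \frac1{80}\Big(n+\frac{nk}{d^2}\Big). \qquad ∎
$$
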